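# THE PRICE OF SELECTING KNOTS BY SQUARED RESIDUALS FOR B-SPLINE M-ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression spline may be fitted with a bounded score function and then tuned by generalized cross validation (GCV) of its squared residuals. We determine how much robustness survives the second step. Consider splines of degree $m\ge1$ with equally spaced knots, a smooth nonpolynomial regression function, a regular bounded monotone score, and symmetric errors $u$. The GCV-tuned M-estimator is consistent if and only if $x\mathcal P(|u|>x)\to0$, and in that case we find its exact asymptotic error without further moment assumptions. When the variance is finite, its asymptotic gain over optimally tuned least squares is at most a sharp constant smaller than $m+2.2$, whatever the score and the error law. Ordinary cross validation, over at most $\sqrt n$ knots, behaves differently: it is asymptotically optimal when the tail index of the errors exceeds $2-1/(m+2)$, and it is not when the index lies strictly between 1 and this value. We also show that the stepwise knot search of Shi and Li is inconsistent under Cauchy errors, and that both criteria are inconsistent for certain skewed errors having all moments.

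*Key words and phrases:* B-spline, cross validation, heavy tails, knot selection, M-estimator, relative efficiency.

## 1. Introduction

A robust smoother involves two decisions: how to fit, and how much to smooth. The usual rules for the second, such as cross validation (CV), generalized cross validation (Craven and Wahba (1979)) and AIC, were designed for linear estimators. For those they are asymptotically optimal under moment and design conditions (Li (1987)). Several authors (Leung, Marriott and Wu (1993), Wang and Scott (1994), Cantoni and Ronchetti (2001), Leung (2005)) have observed that squared-error rules remain sensitive to outliers when the fit is robust, and have proposed replacements. Our question is quantitative: how much of the advantage of a robust fit is left when a squared-error rule is kept?

Let $(T_i,Y_i)$, $1\le i\le n$, be i.i.d. with
$$Y_i=g_0(T_i)+u_i, \tag{1.1}$$
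where $T_i\in[0,1]$ and $u_i$ is independent of $T_i$. Given a knot set $\lambda$, Shi and Li (1995) estimate $g_0$ by a spline $\hat g_\lambda$ minimizing $\sum_i\rho(Y_i-s(T_i))$ over an $N$-dimensional spline space. For deterministic knots they prove optimal rates, and if $\rho'$ is bounded their theorem needs no moments of $u_i$. In computation they select $\lambda$ by minimizing
$$\mathrm{GCV}(\lambda)=\frac{\mathrm{RSS}(\lambda)}{n(1-N/n)^2},\qquad \mathrm{RSS}(\lambda)=\sum_{i=1}^n\big(Y_i-\hat g_\lambda(T_i)\big)^2. \tag{1.2}$$
In their simulations the resulting estimator matches least squares (LS) for normal errors, is two to three times better in mean squared error for contaminated normal errors, and appears usable for Cauchy errors.

The following identity suggests what (1.2) does. If $\hat g^{LS}_\lambda$ is the LS spline with the same knots, then
$$\mathrm{RSS}(\lambda)=\sum_{i=1}^n\big(Y_i-\hat g^{LS}_\lambda(T_i)\big)^2+\sum_{i=1}^n\big(\hat g_\lambda(T_i)-\hat g^{LS}_\lambda(T_i)\big)^2. \tag{1.3}$$
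So the M-fit is charged for each departure from the LS fit, although such departures are its purpose.

We compute this charge for equally spaced knots and symmetric errors. Under normal errors it causes no loss. Under contamination it imposes a ceiling on the gain over LS, about 3.08 for linear splines and 5.09 for cubic splines. Once the errors fail the weak law of large numbers it destroys consistency. Ordinary CV is not equivalent to GCV here, and remains optimal for some errors of infinite variance. Section 2 defines the procedures and Section 3 states the theorems. Section 4 evaluates the formulas in examples, and Section 5 contains the proofs.

The closest earlier result known to us is that of Hall and Jones (1990), who proved an optimality property of cross validation for kernel estimators with Huber's score. Theorem 3(i) below is a spline counterpart of it. Our proofs use the approximation of an M-fit by a linear fit to pseudo-observations, an idea due to Huber (1979) and Cox (1983). Cattaneo, Feng and Shigida (2024) give uniform approximations of this kind for a deterministic number of knots. We know of no earlier determination of the efficiency ceiling, the consistency boundary for GCV, or the critical tail index for CV.

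## 2. The Estimator and the Selection Rules

Fix $m\ge1$ and put $r=m+1$ and $p=2r+1$. Let $S_k$ be the space of $C^{m-1}$ splines of degree $m$ on $[0,1]$ with knots $j/k$. Its dimension is $N=k+m$, and $B=(B_1,\dots,B_N)'$ denotes its normalized B-spline basis. Let $\hat g_k$ be any minimizer of
$$\sum_{i=1}^n\rho(Y_i-s(T_i)),\qquad s\in S_k, \tag{2.1}$$
and let $\hat g_k^{[i]}$ be any minimizer with the $i$th term omitted. We write $\Psi=\rho'$ and
$$\mathrm{MSE}(k)=\frac1n\sum_{i=1}^n(\hat g_k(T_i)-g_0(T_i))^2,\qquad \mathrm{CV}(k)=\frac1n\sum_{i=1}^n\big(Y_i-\hat g_k^{[i]}(T_i)\big)^2 .$$
Let $\hat k$ minimize $\mathrm{GCV}(k)$ and $\check k$ minimize $\mathrm{CV}(k)$ over $1\le k\le K_n$. Throughout,
$$K_n/n^{1/p}\to\infty,\qquad K_n(\log n)^3/n\to0. \tag{2.2}$$

We also consider the *stepwise rule* of Shi and Li (1995), in which knots may lie anywhere in $(0,1)$. It starts from the single interior knot that minimizes (1.2). It adds one knot at a time as long as (1.2) can be decreased, and then runs a backward pass that can only delete knots.

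## 3. Asymptotic Theory

We write $(T,u)$ for $(T_1,u_1)$ and use the following conditions.

**Condition 1.** $T$ has a continuous, strictly positive density $f$ on $[0,1]$.

**Condition 2.** $g_0\in C^r[0,1]$ and $g_0^{(r)}\not\equiv0$.

**Condition 3.** $\Psi$ is odd, bounded, nondecreasing, Lipschitz, and positive on $(0,\infty)$. Also $E\Psi(u)=0$ and $\mathcal P(u\ne0)>0$.

**Condition 4.** There is a bounded Borel function $\Psi'$ such that $a=E\Psi'(u)>0$ and $E\omega_\delta(u)=O(\delta)$ as $\delta\to0$, where
$$\omega_\delta(z)=\sup\Big\{\Big|\frac{\Psi(x)-\Psi(y)}{x-y}-\Psi'(z)\Big|:\ x\ne y,\ \ x,y\in[z-\delta,z+\delta]\Big\}.$$

**Condition 5.** The distribution of $u$ is symmetric about zero.

**Remark 3.1.** None of these conditions restricts the tails of $u$. The bound on $\omega_\delta$ is automatic if $\Psi$ has a Lipschitz derivative. For Huber's score $\Psi(x)=\max(-\kappa,\min(x,\kappa))$ it holds if $\mathcal P(||u|-\kappa|\le\delta)=O(\delta)$.

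Define
$$\xi_i=\Psi(u_i)/a,\qquad v=E\xi_1^2,\qquad \tau_n=\frac1n\sum_{i=1}^n\{u_i^2+(u_i-\xi_i)^2\}.$$
With $\mathsf B_{2r}$ the Bernoulli number, put
$$\beta=\frac{|\mathsf B_{2r}|}{(2r)!}\int_0^1(g_0^{(r)})^2f,\qquad \Lambda_n(\tau,v)=\frac{(2r\beta)^{1/p}}{2r}\,n^{-2r/p}\,\frac{\tau+2rv}{\tau^{1/p}}.$$
Thus $\Lambda_n(\tau,v)$ is the value of $\beta k^{-2r}+vk/n$ at the $k$ that minimizes $\beta k^{-2r}+\tau k/n$. It is the error of a fit with noise level $v$ that has been tuned for noise level $\tau$. Limits of random quantities are in probability unless stated otherwise.

**Theorem 1.** *Assume Conditions 1–5.*

(i) *$\min_k\mathrm{MSE}(k)/\Lambda_n(v,v)\to1$.*

(ii) *If*
$$x\,\mathcal P(|u|>x)\to0\quad\text{as }x\to\infty, \tag{3.1}$$
*then $\mathrm{MSE}(\hat k)\to0$, and*
$$\frac{\hat k}{(2r\beta n/\tau_n)^{1/p}}\to1,\qquad \frac{\mathrm{MSE}(\hat k)}{\Lambda_n(\tau_n,v)}\to1 .$$

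(iii) *If (3.1) fails, then $\mathrm{MSE}(\hat k)$ does not tend to zero. If $\liminf_{x\to\infty}x\mathcal P(|u|>x)>0$, then $\hat k=O_P(1)$ and $1/\mathrm{MSE}(\hat k)=O_P(1)$.*

**Remark 3.2.** For symmetric errors, (3.1) is the necessary and sufficient condition for the weak law of large numbers. So the tuned M-estimator is consistent exactly when the sample mean is, although by (i) the candidates always include one with the optimal rate.

If $x^\alpha\mathcal P(|u|>x)$ has a finite positive limit and $1<\alpha<2$, then $n^{-2/\alpha}\sum u_i^2$ converges in law to a positive $\alpha/2$-stable variable $V$. Part (ii) then gives
$$n^{(2-2/\alpha)2r/p}\,\mathrm{MSE}(\hat k)\ \to\ \frac{(2r\beta)^{1/p}}{2r}(2V)^{2r/p}\quad\text{in law.}$$

For the comparison with least squares, let $R_n^{LS}$ be the minimum over $k\le K_n$ of the expected MSE of the LS spline, given the design.

**Theorem 2.** *Assume Conditions 1–5 and $\sigma^2=Eu^2<\infty$. Put $\tau=\sigma^2+E(u-\xi_1)^2$.*

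(i) *We have*
$$\frac{R_n^{LS}}{\mathrm{MSE}(\hat k)}\to\frac{p\,\sigma^{2-2/p}\,\tau^{1/p}}{\tau+2rv}\le\Gamma_m,\qquad \Gamma_m=\max_{0\le x\le1}\frac{p\{1+(1-x)^2\}^{1/p}}{2-2x+px^2}<m+2.2 .$$
*For each Huber score, some error law satisfying the conditions attains $\Gamma_m$.*

(ii) *$\mathrm{MSE}(\hat k)/\min_k\mathrm{MSE}(k)\to1$ if and only if*
$$E\,u\Psi(u)=\sigma^2E\Psi'(u). \tag{3.2}$$

**Remark 3.3.** With the best $k$, the gain over LS would be $(\sigma^2/v)^{2r/p}$, which is unbounded over error laws.

Equation (3.2) is Stein's (1981) identity, so GCV is optimal for every admissible score when the errors are normal. Conversely, suppose that $u$ has a bounded symmetric density $h$ and that (3.2) holds for every Huber constant $\kappa$. Differentiation in $\kappa$ gives $\sigma^2h(\kappa)=\int_\kappa^\infty xh(x)\,dx$ almost everywhere, so $h$ is normal.

Ordinary cross validation also uses squared residuals, but it tolerates heavier tails. Put $\alpha^*=2-1/(m+2)$.

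**Theorem 3.** *Assume Conditions 1–5 and $K_n\le\sqrt n$.*

(i) *If $E|u|^\alpha<\infty$ for some $\alpha>\alpha^*$, then $\mathrm{MSE}(\check k)/\min_k\mathrm{MSE}(k)\to1$.*

(ii) *If $x^\alpha\mathcal P(|u|>x)$ has a finite positive limit and $1<\alpha<\alpha^*$, then*
$$\mathrm{MSE}(\check k)=O_P\big(n^{2/\alpha-2}\log^3n\big),\qquad \liminf_{n\to\infty}\mathcal P\big\{\mathrm{MSE}(\check k)\ge n^{2/\alpha-2}\log^{-6}n\big\}>0 .$$
*In particular, the optimal rate $n^{-2r/p}$ is not attained.*

The next theorem shows that the stepwise rule does not cure the failure under Cauchy errors.

**Theorem 4.** *Assume Conditions 1–3 and 5, and let $x\mathcal P(|u|>x)$ have a finite positive limit. Then the probability that the stepwise rule returns at most one interior knot has a positive lower limit. The MSE of the resulting estimator does not tend to zero.*

Without symmetry, inconsistency does not require heavy tails.

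**Theorem 5.** *Assume Conditions 1–4, $Eu^2<\infty$, and $E\Psi(u+x)=ax+a_2x^2/2+o(x^2)$ as $x\to0$. If*
$$a_2\,Eu>a, \tag{3.3}$$
*then there is $c>0$ such that $\mathcal P\{\mathrm{MSE}(\hat k)>c\}\to1$ and $\mathcal P\{\mathrm{MSE}(\check k)>c\}\to1$.*

**Remark 3.4.** This is not the familiar location bias under asymmetric contamination. Here $E\Psi(u)=0$, so $g_0$ is the target of the M-estimator and suitable deterministic knots estimate it consistently. Under (3.3), a small approximation error lowers the expected squared residual, and both criteria reward it.

**Remark 3.5.** Theorems 1, 2 and 5 use only that the multiplier of $\mathrm{RSS}/n$ in (1.2) is $1+(2N/n)(1+o(1))$, uniformly in $k\le K_n$. They therefore hold for the criteria AIC and GAICC listed by Shi and Li (1995). We make no claim about their criterion MAIC, about the boundary case $\alpha=\alpha^*$, or about exact constants for the stepwise rule.

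## 4. Numerical Examples

The numbers below are evaluations of the formulas in Section 3, not simulations. We use Huber's score with $\kappa=1.5$.

### 4.1. Symmetric contamination

For the law $0.85N(0,1)+0.15N(0,9^2)$ we have $\sigma^2=13$, $v\approx1.69$ and $\tau\approx21.5$. GCV therefore smooths as if the noise level were more than twelve times that of the fit.

Table 1. Limiting gain of the M-estimator over optimally tuned LS

| Degree | With GCV | With CV or the best $k$ | Ceiling $\Gamma_m$ for GCV |
|---|---|---|---|
| $m=1$ | 2.54 | 5.10 | 3.08 |
| $m=3$ | 3.53 | 6.12 | 5.09 |

For this law, the ratios of mean MSEs reported by Shi and Li (1995) lie between about 2.4 and 2.9. Their knots are free and their samples are small, so the agreement is only suggestive. Their Cauchy experiment falls under Theorem 4 for every degree $m\ge1$.

### 4.2. One-sided contamination

Let $u$ have the law $N(-\nu,1)$ with probability $1-\varepsilon$, and equal $M>\kappa$ with probability $\varepsilon\in(0,1/2)$. The equation $E\Psi(u)=0$ determines $\nu>0$ independently of $M$. With $\varphi$ the standard normal density,
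$$a_2=(1-\varepsilon)\{\varphi(\kappa-\nu)-\varphi(\kappa+\nu)\}>0,\qquad Eu=\varepsilon M-(1-\varepsilon)\nu .$$
Since $a$ does not depend on $M$, (3.3) holds for all large $M$, however small $\varepsilon$ is. For $\varepsilon=0.15$ the threshold is $M\approx50$.

## 5. Proofs of the Theorems

In this section $c$ and $C$ are positive constants that do not depend on $n$ or $k$. The symbol $\|\cdot\|$ denotes the supremum norm of a function or vector, or the maximal absolute row sum of a matrix. The Euclidean norm and inner product on $R^n$ are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Inside them, $u$ and $\xi$ denote the vectors $(u_i)$ and $(\xi_i)$, and a function denotes its vector of values at the $T_i$. Let $H=H_k$ be the LS projection of $R^n$ onto $S_k$, and put
$$U=\sum_{i=1}^nu_i^2,\quad W=U/n,\quad \eta_k=(k\log n/n)^{1/2},\quad \delta_k=k^{-r}+\eta_k,\quad \ell_k=\log(2k).$$
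Note that $1/W=O_P(1)$ and $W\le\tau_n\le3W+C$.

Let $b_k$ be $g_0$ minus its $L^2(f)$ projection onto $S_k$, and let $G=k\int BB'f$. We use the standard facts
$$\|G^{-1}\|\le C,\qquad \|b_k\|\le Ck^{-r},\qquad k^{2r}\!\int b_k^2f\to\beta . \tag{5.1}$$
The first holds because $G$ is banded with eigenvalues in $[c,C]$ (Demko (1977)). It makes the projection bounded in the supremum norm, so the second follows from the usual spline approximation bound (Schumaker (1981)). The third is the asymptotic bias formula of Barrow and Smith (1978) and Agarwal and Studden (1980). Also $\int b_k^2f>0$ for every $k$, because a member of $S_k\cap C^r$ has vanishing $r$th derivative.

Write the estimation error as
$$e_k=\hat g_k-g_0=-A_k+H\xi+d_k,\qquad A_k=g_0-Hg_0, \tag{5.2}$$
which defines a remainder $d_k\in S_k$.

A bound $O_P(\cdot)$ involving $k$ is uniform in $k$: the maximum of the ratio over the stated range is $O_P(1)$. We write $o^*(1)$ for an array $\epsilon_{nk}$ such that
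$$\lim_{k_1\to\infty}\limsup_{n\to\infty}\mathcal P\Big\{\max_{k_1\le k\le K_n}|\epsilon_{nk}|>\epsilon\Big\}=0\quad\text{for every }\epsilon>0,$$
and $o^*(x)$ for $x\cdot o^*(1)$. At any random index tending to infinity in probability, an $o^*(1)$ term is $o_P(1)$.

**Outline of the proofs.** Lemma 5.1 shows that $d_k$ is of second order for all candidates at once. Lemma 5.2 controls the terms that are linear or quadratic in the errors. It conditions on the $|u_i|$, so it needs no moments. Together the lemmas give expansions of the two criteria, which we then minimize. All lemmas are proved at the end of the section.

**Lemma 5.1.** *Under Conditions 1–4 there are constants $k_0$ and $C$ such that, with probability tending to one,* (i) *holds for all $k\le K_n$, and* (ii) *and* (iii) *hold for all $k_0\le k\le K_n$.*

(i) *$H$ has rank $N$, $\max_{i,j}|H_{ij}|\le Ck/n$, and*
$$\|A_k-b_k\|\le Ck^{-r}\eta_k,\qquad \Big|\,n^{-1}|A_k|^2-\int b_k^2f\,\Big|\le Ck^{-2r}\eta_k .$$

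(ii) *$\|e_k\|\le C\delta_k$ and $\|d_k\|\le C\delta_k^2$.*

(iii) *$\max_i|\hat g_k(T_i)-\hat g_k^{[i]}(T_i)-H_{ii}\xi_i|\le C\delta_kk/n$.*

**Lemma 5.2.** *Put $X_1=\langle u,A_k\rangle$ and $X_2=\sum_{i\ne j}H_{ij}u_i\xi_j$. Under Conditions 1–5, for $k\le K_n$,*
$$X_1=O_P(\ell_kU^{1/2}k^{-r}),\qquad X_2=O_P(\ell_k(kW)^{1/2}),\qquad |Hu|^2=O_P(\ell_kkW),$$
$$|H\xi|^2=vk(1+o^*(1)),\qquad \sum_iH_{ii}u_i\xi_i=\frac kn\langle u,\xi\rangle+o^*(kW).$$

**Proof of Theorem 1.** Put $M_k=\beta k^{-2r}+vk/n$. By (2.2),
$$\ell_k\delta_k^4\le8\ell_k\big(k^{-4r}+k^2n^{-2}\log^2n\big)=o^*(M_k). \tag{5.3}$$
Since $A_k$ is orthogonal to $S_k$, we have $n\,\mathrm{MSE}(k)=|A_k|^2+|H\xi+d_k|^2$. The two lemmas, (5.1) and (5.3) give
$$\mathrm{MSE}(k)=M_k(1+o^*(1)). \tag{5.4}$$
For each fixed $k$ they also give
$$\mathrm{MSE}(k)\ge n^{-1}|A_k|^2\to\int b_k^2f>0. \tag{5.5}$$
Assertion (i) follows by minimizing $M_k$.

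Next, (5.2) yields
$$\mathrm{RSS}(k)-U=n\,\mathrm{MSE}(k)-2\sum_iH_{ii}u_i\xi_i+2(X_1-X_2-X_3), \tag{5.6}$$
where, for $k\ge k_0$,
$$X_3=\langle u,d_k\rangle=\langle Hu,d_k\rangle=O_P\big((\ell_kkU)^{1/2}\delta_k^2\big). \tag{5.7}$$
Let $Q_k=nk^{-2r}+kW$. Then
$$U^{1/2}k^{-r}\le Q_kk^{-1/2},\qquad (kW)^{1/2}\le Q_k(kW)^{-1/2},\qquad \ell_kkU\delta_k^4=kW\cdot n\ell_k\delta_k^4=o^*(Q_k^2).$$
Hence $X_1$, $X_2$ and $X_3$ are all $o^*(Q_k)$. Moreover $(1-N/n)^{-2}=1+(2k/n)(1+o^*(1))$, and
$$2W-2n^{-1}\langle u,\xi\rangle+v=\tau_n+o_P(1).$$
Since $\tau_n\ge W$, we obtain, with no assumption on the tails,
$$n\,\mathrm{GCV}(k)-U=(n\beta k^{-2r}+k\tau_n)(1+o^*(1)). \tag{5.8}$$

Suppose that (3.1) holds. Then $\mathcal P(\max_i|u_i|>n)\to0$, and
$$n^{-1}E\,u^2I(|u|\le n)\le n^{-1}\int_0^n2x\,\mathcal P(|u|>x)\,dx\to0.$$
So $U=o_P(n^2)$. Therefore $k_*=(2r\beta n/\tau_n)^{1/p}\to\infty$, while $k_*=O_P(n^{1/p})=o_P(K_n)$. At $k=\lceil k_*\rceil$, the expression (5.8) is $o_P(n)$. On the other hand, for fixed $k$, (1.3) gives
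$$\mathrm{RSS}(k)-U\ge|A_k|^2+2X_1-|Hu|^2=n\Big(\int b_k^2f+o_P(1)\Big). \tag{5.9}$$
As $n\,\mathrm{GCV}\ge\mathrm{RSS}$, it follows that $\hat k\to\infty$.

The main term in (5.8) equals $k_*\tau_n\{x^{-2r}/(2r)+x\}$ with $x=k/k_*$. The function in braces is strictly convex with its minimum at $x=1$. Hence $\hat k/k_*\to1$, and (5.4) completes the proof of (ii).

For (iii), choose $k_1$ so that, with probability as close to one as desired, the $o^*(1)$ term in (5.8) is at most $1/2$ in absolute value for all $k\ge k_1$. On that event, comparison with $k_1$ shows that
$$\hat k\le3k_1+3\beta n/\tau_n\le3k_1+3\beta n^2/U .$$
If (3.1) fails, then $n\mathcal P(|u|>n)\ge c$ along a subsequence, and there $\mathcal P(U>n^2)\ge1-e^{-c}$. So $\hat k$ is bounded with probability bounded away from zero along the subsequence, and (5.5) proves inconsistency.

If $\liminf x\mathcal P(|u|>x)>0$, then for every $\epsilon>0$ and large $n$ we have $\mathcal P(U\le\epsilon^2n^2)\le e^{-c/\epsilon}$. Thus $n^2/U=O_P(1)$ and $\hat k=O_P(1)$, and (5.5) applies again. ∎

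**Proof of Theorem 2.** The conditional expected MSE of the LS spline is $(|A_k|^2+\sigma^2N)/n$. So $R_n^{LS}/\Lambda_n(\sigma^2,\sigma^2)\to1$. Since $\tau_n\to\tau$, Theorem 1 gives the limit in (i). The function $t\mapsto t^{-1/p}(t+2rv)$ is strictly decreasing for $t<v$ and strictly increasing for $t>v$. Hence GCV is asymptotically optimal exactly when $\tau=v$, which is (3.2).

Put $x=v^{1/2}/\sigma$ and $y=\tau/\sigma^2$. The limit in (i) is
$$\frac{p\,y^{1/p}}{y+(p-1)x^2}.$$
If $x\ge1$, this is at most its value at $y=x^2$, which is at most one. If $x<1$, the triangle inequality in $L^2$ gives $y\ge1+(1-x)^2>x^2$. The limit decreases in $y$ on this range, so it is at most $\Gamma_m$.

For the numerical bound, use $2-2x+px^2\ge2-1/p$, and $2^{1/p}\le1+0.75/p$ for $p\ge5$. These give
$$\Gamma_m\le\frac{p^2+0.75p}{2p-1}<\frac p2+0.7=m+2.2 .$$

The function defining $\Gamma_m$ has positive derivative at $0$ and is smaller at $1$ than at $0$. So it has a maximizer $x\in(0,1)$. For Huber's score, let $u$ take the values $0$ and $\pm2\kappa/x$ with probabilities $1/2$, $1/4$, $1/4$. Conditions 3–5 hold, $a=1/2$ and $\xi_1=xu$. Thus $v=x^2\sigma^2$ and $y=1+(1-x)^2$, and $\Gamma_m$ is attained. ∎

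**Proof of Theorem 3.** In (i) we may take $\alpha\le2$. In both parts $E|u|<\infty$ and $U=O_P(n^{2/\alpha})$. Put $\gamma_n=n^{1/\alpha-1}$.

Adding the optimality inequalities for $\hat g_k$ and $\hat g_k^{[i]}$ gives
$$\rho(Y_i-\hat g_k(T_i))\le\rho(Y_i-\hat g_k^{[i]}(T_i)).$$
Since $\rho$ is even and strictly increasing on $[0,\infty)$,
$$n\,\mathrm{CV}(k)\ge\mathrm{RSS}(k)\quad\text{for every }k. \tag{5.10}$$
For $k\ge k_0$, Lemma 5.1 gives
$$n\,\mathrm{CV}(k)=\mathrm{RSS}(k)+2\sum_iH_{ii}u_i\xi_i+O_P(k\delta_k).$$
The diagonal sum cancels the one in (5.6), and no penalty of size $kW$ appears:
$$\mathrm{CV}(k)-W=M_k(1+o^*(1))+\frac2n(X_1-X_2-X_3). \tag{5.11}$$
We have $\delta_k^2\le CM_k\log n$, and $kM_k\le C$ because $k\le\sqrt n$. So Lemma 5.2 and (5.7) imply
$$\mathrm{CV}(k)-W=M_k(1+o^*(1))+O_P\big(\gamma_nM_k^{1/2}\log^{3/2}n\big). \tag{5.12}$$

Let $k^o$ minimize $M_k$. At $k^o$ the right side of (5.12) is $o_P(1)$, so (5.9) and (5.10) show that $\check k\to\infty$. Comparison of $\check k$ with $k^o$ now yields
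$$M_{\check k}(1+o_P(1))\le M_{k^o}+O_P\big(\gamma_nM_{\check k}^{1/2}\log^{3/2}n\big).$$
Here $M_{k^o}$ is of exact order $n^{-2r/p}$, and $2-2/\alpha>2r/p$ is equivalent to $\alpha>\alpha^*$. Together with (5.4) and Theorem 1(i), this proves (i) and the upper bound in (ii).

For the lower bound, take $k=\lceil(\gamma_n^{-1}\log n)^{1/r}\rceil$. Since $1<\alpha<\alpha^*$, we have $n^c\le k\le n^{1/p-c}$ for large $n$. At this $k$, each of $M_k$, $X_2/n$ and $X_3/n$ is $o_P(\gamma_nk^{-r})$. The same holds for $n^{-1}\langle u,A_k-b_k\rangle$: given the $T_i$ and $|u_i|$, it has mean zero and standard deviation at most $Cn^{-1}U^{1/2}k^{-r}\eta_k$. Thus (5.11) becomes
$$\mathrm{CV}(k)-W=\frac2n\sum_iu_ib_k(T_i)+o_P(\gamma_nk^{-r}).$$

By (5.1), $\mathcal P(|b_k(T)|\ge ck^{-r})\ge c$. Hence $\max_i|u_ib_k(T_i)|\ge cn^{1/\alpha}k^{-r}$ with probability bounded away from zero. For independent symmetric $Z_i$, Lévy's inequality gives
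$$\mathcal P\Big(\sum_iZ_i\le-t\Big)\ge\tfrac14\,\mathcal P\big(\max_i|Z_i|\ge t\big),\qquad t>0.$$
Therefore, with probability bounded away from zero,
$$\mathrm{CV}(\check k)-W\le\mathrm{CV}(k)-W\le-c\gamma_n^2/\log n .$$
On this event, (5.12) at $\check k$ forces $\gamma_n^2\le O_P(1)\,M_{\check k}\log^5n$. The assertion follows from (5.4). ∎

For the stepwise rule we need a bound that is uniform over the positions of the knots. Put $\zeta_n=(\log n)^{m+5}/n$ and $J_n=(\zeta_n,1-\zeta_n)$.

**Lemma 5.3.** *Under Conditions 1–3 there is a constant $C$ such that, with probability tending to one, every M-fit with at most two interior knots is bounded by $C$ on $J_n$, and every M-fit with the single interior knot $1/2$ is bounded by $C$ on $[0,1]$.*

**Proof of Theorem 4.** Order the errors by their design points, and let $S^*$ be the largest absolute partial sum. Given the $T_i$ and $|u_i|$, Kolmogorov's inequality shows that $S^*\le2U^{1/2}$ with probability at least $3/4$.

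On the event of Lemma 5.3, let $\lambda$ have at most two interior knots. The fit has at most three polynomial pieces, so $e=\hat g_\lambda-g_0$ has supremum and total variation at most $C$ on $J_n$. Summation by parts gives
$$\Big|\sum_{T_i\in J_n}u_ie(T_i)\Big|\le CS^*.$$
There are $O_P(n\zeta_n)$ design points outside $J_n$, and with probability tending to one none of them has $|u_i|>n^{1/4}$. So their $u_i^2$ sum to at most $n$, with probability tending to one. On the intersection of these events,
$$\mathrm{RSS}(\lambda)\ge U-C(n+U^{1/2}),\qquad \mathrm{RSS}(\{1/2\})\le U+C(n+U^{1/2}).$$
The second bound uses the same summation by parts on all of $[0,1]$.

Choose $L$ so large that $U\ge Ln^2$ implies $C(n+U^{1/2})\le U/(2n)$. Adding a knot multiplies $(1-N/n)^{-2}$ by at least $1+2/n$, and
$$\Big(1-\frac1{2n}\Big)\Big(1+\frac2n\Big)>1+\frac1{2n}\qquad(n\ge2).$$
So when $U\ge Ln^2$, every set of two knots has larger GCV than $\{1/2\}$, and hence larger GCV than the first knot selected. The forward pass then stops. This happens with probability at least $\frac34\mathcal P(U\ge Ln^2)-o(1)$, which has a positive lower limit by the tail assumption.

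Finally, fix two disjoint intervals on which $g_0^{(r)}\ne0$. A spline with at most one interior knot is a polynomial on one of them. On each interval, the empirical $L^2$ distance from $g_0$ to the polynomials of degree $m$ tends to a positive limit. This proves inconsistency. ∎

**Proof of Theorem 5.** Fix a large $k\ge k_0$. By Lemma 5.1, $\|e_k\|\le Ck^{-r}$ with probability tending to one. Since $S_k$ contains the constants, $\sum_i\Psi(u_i-e_k(T_i))=0$. The uniform law of large numbers over a compact subset of $S_k$, together with the assumed expansion, gives
$$a\int e_kf=\Big(\frac{a_2}2+\epsilon_k\Big)\int e_k^2f+o_P(1),$$
$$n^{-1}\mathrm{RSS}(k)=Eu^2-2Eu\int e_kf+\int e_k^2f+o_P(1).$$
Here $|\epsilon_k|$ is bounded by a deterministic sequence that tends to zero as $k\to\infty$. Consequently
$$n^{-1}\mathrm{RSS}(k)=Eu^2+\Big(1-\frac{(a_2+2\epsilon_k)Eu}{a}\Big)\int e_k^2f+o_P(1).$$
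By (3.3) the coefficient in parentheses is at most a negative constant once $k$ is large. Also $\int e_k^2f\ge\int b_k^2f>0$.

For this fixed $k$, both $\mathrm{GCV}(k)$ and $\mathrm{CV}(k)$ equal $n^{-1}\mathrm{RSS}(k)+o_P(1)$, the latter by Lemma 5.1(iii). So the minimum of each criterion is at most $Eu^2-c$, with probability tending to one. Both criteria dominate $n^{-1}\mathrm{RSS}$; the proof of (5.10) did not use Condition 5. The theorem now follows from $W\to Eu^2$ and the triangle inequality $\mathrm{MSE}^{1/2}\ge W^{1/2}-(n^{-1}\mathrm{RSS})^{1/2}$. ∎

**Proof of Lemma 5.1.** Recall that $B_j\ge0$, $\sum_jB_j=1$, and each $B_j$ is supported on an interval of length at most $r/k$. For any fixed bounded function $h(t,z)$, Bernstein's inequality gives
$$\Big|\frac kn\sum_ih(T_i,u_i)B_j(T_i)-k\,E\,h(T,u)B_j(T)\Big|\le C\|h\|\eta_k \tag{5.13}$$
with probability at least $1-n^{-3}$. Apply this for all $k\le K_n$, $j\le N$ and $|l-j|\le m$, with $h$ equal to each of
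$$B_l(t),\quad b_k(t),\quad \Psi(z),\quad (\Psi'(z)-a)B_l(t),\quad (\Psi'(z)-a)b_k(t),\quad \omega_{C_1\delta_k}(z).$$
The constant $C_1$ is specified below; the constant in (5.13) does not depend on it. Also apply Hoeffding's inequality to $n^{-1}\sum_ib_k(T_i)^2$, with deviation $Ck^{-2r}\eta_k$. There are $O(n^2)$ inequalities, so they hold together with probability tending to one. We work on that event.

Put $\hat G=(k/n)\sum_iB(T_i)B(T_i)'$. Then $\|\hat G-G\|\le C\eta_k$, so $\|\hat G^{-1}\|\le C$ for large $n$. This bounds $H_{ij}=(k/n)B(T_i)'\hat G^{-1}B(T_j)$. The expectation in (5.13) vanishes for $h=b_k$ and $h=\Psi$. So the B-spline coefficients of $Hb_k$ and $H\xi$ are bounded by $Ck^{-r}\eta_k$ and $C\eta_k$, respectively. Since $A_k=b_k-Hb_k$, (i) follows.

For $\|\theta\|\le\delta_k$, let $s_\theta=H(g_0+\xi)+B'\theta$ and $e=s_\theta-g_0$. Then $e$ is $-b_k$ plus a spline whose coefficients are bounded by $C\delta_k$. Hence $\|e\|\le C_1\delta_k$, which defines $C_1$. With $e_i=e(T_i)$,
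$$\Psi(u_i-e_i)=a(\xi_i-e_i)-(\Psi'(u_i)-a)e_i+R_i,\qquad |R_i|\le C_1\delta_k\,\omega_{C_1\delta_k}(u_i).$$
Multiply by $(k/n)B(T_i)$ and sum over $i$. By the LS normal equations, the first term gives $-a\hat G\theta$. By (5.13), the second has norm at most $C\eta_k\delta_k$. By (5.13) and Condition 4, the third has norm at most $C\delta_k^2$. Thus
$$Z(\theta)=\frac kn\sum_i\Psi(Y_i-s_\theta(T_i))B(T_i)\quad\text{satisfies}\quad \|\theta+(a\hat G)^{-1}Z(\theta)\|\le C\delta_k^2 .$$

Choose $k_0$ so that $C\delta_k\le1/2$ for $k_0\le k\le K_n$ and large $n$. By Brouwer's theorem, $Z$ has a zero in the cube $\|\theta\|\le\delta_k$. Every zero in that cube satisfies $\|\theta\|\le C\delta_k^2\le\delta_k/2$. The zeros of $Z$ are the minimizers of a convex function, so they form a convex set. Hence there are none outside the cube, and (ii) follows.

Omitting one observation changes $Z$ by at most $Ck/n\le C\delta_k^2$. So the same argument, after enlarging $k_0$, gives $\|\hat g_k^{[i]}-g_0\|\le C_1\delta_k$ for every $i$. Write $\hat g_k-\hat g_k^{[i]}=B'\theta$. Subtracting the two sets of estimating equations gives
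$$\sum_{j=1}^nw_jB(T_j)B(T_j)'\theta=\Psi\big(Y_i-\hat g_k^{[i]}(T_i)\big)B(T_i).$$
Here $w_j$ is the difference quotient of $\Psi$ between the two residuals at $T_j$, taken as $\Psi'(u_j)$ if they coincide. So $|w_j-\Psi'(u_j)|\le\omega_{C_1\delta_k}(u_j)$. By (5.13), $k/n$ times the matrix on the left differs from $a\hat G$ by at most $C\delta_k$ in norm. The scalar on the right is $a\xi_i+O(\delta_k)$. Solving for $\theta$ and evaluating at $T_i$ proves (iii). ∎

**Proof of Lemma 5.2.** Restrict to designs satisfying Lemma 5.1(i), and condition on the $T_i$ and $|u_i|$. The signs of the errors are independent and symmetric, and $\xi_i$ has the sign of $u_i$. The four variables
$$X_1,\qquad X_2,\qquad \sum_{i\ne j}H_{ij}\xi_i\xi_j,\qquad \sum_{i\ne j}H_{ij}u_iu_j$$
are centered polynomials of degree at most two in these signs. The $\xi_i$ are bounded, $|H_{ij}|\le Ck/n$, and $\sum_jH_{ij}^2=H_{ii}$. So the four variances are at most $CUk^{-2r}$, $CkW$, $Ck$ and $C(kW)^2$.

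For such a polynomial $X$, the inequality of Bonami (1970) states that $(E|X|^q)^{1/q}\le(q-1)(EX^2)^{1/2}$ for $q\ge2$. Hence $|X|$ exceeds $t$ standard deviations with probability at most $Ce^{-ct}$. Take $t=L\ell_k$. The sum of these probabilities over $k$ is at most $C\sum_k(2k)^{-cL}$, which tends to zero as $L\to\infty$. Since $\sum_iH_{ii}u_i^2\le CkW$, the three $O_P$ bounds follow. The off-diagonal part of $|H\xi|^2$ is $O_P(\ell_kk^{1/2})=o^*(k)$.

For the diagonal sums, condition only on the design. If $Z_i$ is a fixed function of $u_i$ with finite variance, then $\sum_iH_{ii}Z_i$ has mean $N\,EZ_1$ and variance at most $Ck^2/n$. By Chebyshev's inequality and $K_n/n\to0$,
$$\max_{k\le K_n}k^{-1}\Big|\sum_iH_{ii}Z_i-N\,EZ_1\Big|\to0 .$$
Taking $Z_i=\xi_i^2$ proves the assertion about $|H\xi|^2$. If $Eu^2<\infty$, taking $Z_i=u_i\xi_i$ and using the law of large numbers proves the last assertion. If $Eu^2=\infty$, then $W\to\infty$ almost surely, and both $\sum_iH_{ii}u_i\xi_i$ and $(k/n)\langle u,\xi\rangle$ are bounded by $CkW^{1/2}=o^*(kW)$. ∎

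**Proof of Lemma 5.3.** Scale $\Psi$ so that $\sup\Psi=1$. Fix a small $\epsilon>0$ and choose $M$ with $\mathcal P(|u|>M)<\epsilon$. Call $T_i$ *bad* if $|u_i|>M$. Bernstein's inequality on a grid shows that, with probability tending to one, every interval of length $h\ge(\log n)^2/n$ contains between $cnh$ and $Cnh$ design points, of which at most $C\epsilon nh$ are bad. Here $c$ and $C$ do not depend on $\epsilon$. The rest of the argument is deterministic.

Fix at most two interior knots, and let $L_j$ be the length of the support of the $j$th B-spline. There are at most $m+3$ B-splines. So among the values $h=(\log n)^l/n$, $2\le l\le m+5$, there is one for which no $L_j$ lies in $(h,h\log n]$. Call $B_j$ *short* if $L_j\le h$, and *long* otherwise.

Each B-spline has $m+2\ge3$ knots, so its support contains $0$ or $1$. The short ones therefore vanish on $J_n$. Declare the design points in their supports bad as well. For large $n$, the support of each long $B_j$ still contains at most $C\epsilon nL_j$ bad points.

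For a spline $\phi=\sum_l\theta_lB_l$, the formula of de Boor and Fix (1973) gives
$$|\theta_j|\le C\sum_{q=0}^mL_j^q|\phi^{(q)}(t)|$$
at any non-knot point $t$ in the support of $B_j$. Take $t$ in the longest knot interval $I$ of that support, whose length is at least $L_j/(m+1)$. Markov's inequality for polynomials gives $|\theta_j|\le C\max_I|\phi|$. It also shows that $|\phi|\ge\frac12\max_I|\phi|$ on a subinterval of length $cL_j$. Thus, for long $B_j$,
$$\sum_i|\phi(T_i)|\ge cnL_j|\theta_j|. \tag{5.14}$$

Now let $\theta_l$ be the coefficients of an M-fit $\hat g$, and number the long B-splines by decreasing $L_j$. Suppose that $\theta_1,\dots,\theta_{j-1}$ have been bounded by a constant. Put $\phi=\sum_{l\ge j}\theta_lB_l$, summed over long B-splines only.

At a point that is not bad, $\hat g(T_i)-Y_i$ differs from $\phi(T_i)$ by a bounded amount. Hence
$$\Psi(\hat g(T_i)-Y_i)\,\phi(T_i)\ge\tfrac12|\phi(T_i)|-C'I(\phi(T_i)\ne0),$$
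where $C'$ may depend on $M$ and on the earlier bounds. At a bad point the left side is at least $-|\phi(T_i)|$. By the estimating equations, the sum of the left side over all $i$ is zero. The spline $\phi$ is nonzero at no more than $CnL_j$ design points. Using (5.14), we get
$$0\ge\frac12\sum_i|\phi(T_i)|-\frac32\sum_{\text{bad}}|\phi(T_i)|-CC'nL_j\ge(c-C\epsilon)\,n\sum_{l\ge j}L_l|\theta_l|-CC'nL_j .$$
If $\epsilon$ was chosen small enough, this bounds $|\theta_j|$ by a constant. After at most $m+3$ steps all long coefficients are bounded, and so is $\hat g$ on $J_n$. For the single knot $1/2$, every B-spline is long. ∎

## References

Agarwal, G. G. and Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. Ann. Statist. **8**, 1307-1325.

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. Quart. Appl. Math. **36**, 293-304.

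Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier **20**, 335-402.

de Boor, C. and Fix, G. J. (1973). Spline approximation by quasiinterpolants. J. Approx. Theory **8**, 19-45.

Cantoni, E. and Ronchetti, E. (2001). Resistant selection of the smoothing parameter for smoothing splines. Statist. Comput. **11**, 141-146.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Cox, D. D. (1983). Asymptotics for M-type smoothing splines. Ann. Statist. **11**, 530-551.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. Numer. Math. **31**, 377-403.

Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. SIAM J. Numer. Anal. **14**, 616-619.

Hall, P. and Jones, M. C. (1990). Adaptive M-estimation in nonparametric regression. Ann. Statist. **18**, 1712-1728.

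Huber, P. J. (1979). Robust smoothing. In Robustness in Statistics (Edited by R. L. Launer and G. N. Wilkinson), 33-47. Academic Press, New York.

Leung, D. H.-Y. (2005). Cross-validation in nonparametric regression with outliers. Ann. Statist. **33**, 2291-2310.

Leung, D. H.-Y., Marriott, F. H. C. and Wu, E. K. H. (1993). Bandwidth selection in robust smoothing. J. Nonparametr. Statist. **2**, 333-339.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Ann. Statist. **15**, 958-975.

Schumaker, L. L. (1981). Spline Functions: Basic Theory. John Wiley, New York.

Shi, P. and Li, G. (1995). Global convergence rates of B-spline M-estimators in nonparametric regression. Statist. Sinica **5**, 303-318.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. Ann. Statist. **9**, 1135-1151.

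Wang, F. T. and Scott, D. W. (1994). The $L_1$ method for robust nonparametric regression. J. Amer. Statist. Assoc. **89**, 65-76.
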